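# Generalized inverse gaussian random variates with almost no rejections

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We construct an exact generator for the generalized inverse gaussian distribution that needs at most $1+\varepsilon$ iterations on average, for all parameter values. In the real-number model with elementary functions, the cost of an iteration is bounded by an absolute constant. The set-up takes $O(\log(1/\varepsilon))$ operations, or $(\log(1/\varepsilon))^{1/2+o(1)}$ with fast polynomial arithmetic, and uses no Bessel routine or root finder. Piecewise exponential hats need on the order of $\varepsilon^{-1/2}$ pieces for the same guarantee. We also find the asymptotic worst case for such hats. For every continuous log-concave density, $n+3$ tangents at randomized levels give an average rejection constant of at most $1+\pi^2/(6n^2)$, and $\pi^2/6$ cannot be lowered.

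KEYWORDS AND PHRASES. Random variate generation. Rejection method. Acceptance-complement method. Log-concave densities. Expected time analysis.

MATHEMATICS SUBJECT CLASSIFICATIONS: Primary 65C10. Secondary 65C05, 41A44.

## Introduction

A generalized inverse gaussian (GIG) random variable with parameters $\lambda\in\mathbf R$ and $\omega>0$ has density

$$\frac{x^{\lambda-1}}{2K_\lambda(\omega)}\exp\left(-\frac\omega2\left(x+\frac1x\right)\right),\quad x>0,$$

where $K_\lambda$ is a modified Bessel function. Devroye (2014) gave a generator that avoids $K_\lambda$ and has an explicit set-up. Its expected number of iterations, or rejection constant, is bounded by $3.459655\ldots$ for all $(\lambda,\omega)$. It derives from a three-piece hat for general log-concave densities, whose rejection constant is at most $e/(e-1)$ when two level equations are solved exactly.

This paper sharpens both results. Theorems 1 and 2 treat hats with many pieces and identify the best constant in the leading term. Like the three-piece result, Theorem 1 assumes access to the mode, the derivative and the solutions of the level equations.

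Theorems 3 and 4 are the main results. They replace $3.459655\ldots$ by

$$\frac{2^n+1}{2^n-1}$$

for any integer $n\ge12$, after an explicit set-up of $O(n)$ and $O(\sqrt n\log^2n)$ operations, respectively. Neither the cost of an iteration nor the storage kept after the set-up grows with $n$. The condition on cost matters, since one could otherwise lower the rejection constant by calling many trials one iteration.

Real numbers are stored exactly throughout. An *operation* is an arithmetic operation, a comparison, an evaluation of a square root, $\exp$, $\log$, $\sin$, $\cos$ or $\arctan$, or the drawing of an independent uniform variate. Rounding is not among the operations. All constants in $O(\cdot)$ are absolute.

## The GIG distribution on a logarithmic scale

Taking reciprocals changes the sign of $\lambda$, so we assume $\lambda\ge0$. Put

$$R=\sqrt{\lambda^2+\omega^2},\qquad A=\frac{R+\lambda}2,\qquad B=\frac{R-\lambda}2.$$

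As in Devroye (2014), we write the GIG variate as $(2A/\omega)e^Y$. The density of $Y$ is proportional to $\varphi=e^\psi$, where

$$\psi(y)=R+\lambda y-Ae^y-Be^{-y}=-A(e^y-1-y)-B(e^{-y}-1+y).\tag1$$

This function is concave, with maximum $\psi(0)=0$. Write $Z=\int\varphi$. For real $y$ and $s$,

$$-\psi(y)\ge\frac{Ry^2}{2+|y|},\qquad Z\ge\frac1{\sqrt{R+1}},\qquad|\varphi(y+is)|\le\varphi(y)\exp\left(\frac{Re^{|y|}s^2}2\right).\tag2$$

The first bound holds because both brackets in (1) are at least $e^{-|y|}-1+|y|\ge y^2/(2+|y|)$. For the second, if $0\le y\le(R+1)^{-1/2}$, then

$$\varphi(y)+\varphi(-y)\ge2e^{-R(\cosh y-1)}\ge2e^{-0.55}>1.$$

The third follows from $\operatorname{Re}\psi(y+is)=\psi(y)+(Ae^y+Be^{-y})(1-\cos s)$.

Two further bounds hold for every integrable log-concave $\varphi=e^\psi$ with maximum $\varphi(0)=1$. If $\ell=-\psi(y)\in(0,\infty)$, comparison of $\psi$ with its chord through $0$ and $y$ gives

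$$Z\ge|y|\,\frac{1-e^{-\ell}}\ell,\qquad\varphi(ty)\le e^{-t\ell}\quad(t\ge1).\tag3$$

The first of these yields the inequality $\varphi(y)\le e^{1-|y|/Z}$ of Devroye (1984).

## History

Hörmann and Leydold (2014) gave another GIG generator with a uniformly bounded rejection constant. Zhang and Reiter (2022) reach any prescribed rejection rate when $\lambda\ne0$. They use the gamma distribution function, its inverse, and a table that grows as the rate decreases. Peña and Jauch (2025) avoid rejection for half-integer $\lambda$ by a recursion on $\lambda$.

For general log-concave densities, one lowers the rejection constant by adding tangents (Gilks and Wild, 1992; Hörmann, 1995; Hörmann, Leydold and Derflinger, 2004). The order $N^{-2}$ for the error with $N$ pieces is well known. Derflinger and Hörmann (2005) describe the asymptotically best design for a fixed regular density. Diakonikolas, Kane and Stewart (2016) obtain the order $N^{-2}$ uniformly over log-concave densities for piecewise linear approximation. What Theorems 1 and 2 add is an explicit uniform bound with the sharp constant. The device of averaging over a shift of equally spaced angles comes from the work of Sas (1939) on inscribed polygons.

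The acceptance-complement method of Kronmal and Peterson (1981) has no loop. Devroye (2026) showed that it applies to all normalized log-concave densities with known mode, which in our case requires the exact value of $K_\lambda(\omega)$. For the gamma law, Greaves (2026) removed the corresponding obstacle with a bounded unbiased estimate of $1/\Gamma(a)$, taken from a contour integral. We know of no such formula for $1/K_\lambda(\omega)$. We therefore estimate $Z$ itself and take the reciprocal with a short loop, in the manner of the two-coin Bernoulli factory (Gonçalves, Łatuszyński and Roberts, 2017). The task is then to find an estimate of bounded cost whose range is exponentially small, uniformly in both parameters.

## The design of a tangent hat for a log-concave density

In this section, $\varphi=e^\psi$ is any continuous, integrable, log-concave function on $\mathbf R$ with maximum $\varphi(0)=1$. At a kink, $\psi'$ may be either one-sided derivative.

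We attach to an angle $\theta$ the level $u=-2\log\cos\theta$. Positive angles refer to the right of the mode and negative angles to the left. Between two consecutive levels we place one tangent, at the mean of a standard exponential variable conditioned to lie between them.

**[Tangent algorithm]**

**[Set-up]**

- Choose angles $-\pi/2=\theta_0<\dots<\theta_k=\pi/2$, one of which is $0$. Set $q_i=\cos^2\theta_i$.
- For $1\le i\le k$, set $\rho_i=1-\dfrac{q_i\log q_i-q_{i-1}\log q_{i-1}}{q_i-q_{i-1}}$, where $0\log0=0$.
- Solve $\psi(x_i)=-\rho_i$, taking $x_i>0$ if $\theta_i>0$ and $x_i<0$ otherwise.
- Define $\log\chi(x)=\min\big(0,\ \min_i\{-\rho_i+\psi'(x_i)(x-x_i)\}\big)$.

**[Generation]**

- Repeat: generate $X$ with density proportional to $\chi$, and $W$ uniform on $[0,1]$.
- Until $W\chi(X)\le\varphi(X)$. Return $X$.

Since $\chi\ge\varphi$, the output is exact for every choice of angles, and the rejection constant is $\int\chi/Z$. The hat has at most $k+1$ pieces. The case $k=2$ is the three-piece hat with $\rho_1=\rho_2=1$.

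THEOREM 1. *Let $\varphi$ be as above.*

*(i) If consecutive angles differ by at most $h$, then $\int\chi/Z\le1+h^2/2$.*

*(ii) Let $n\ge1$ and let $U$ be uniform on $[0,1]$. Take the angles $0$, $\pm\pi/2$ and $-\pi/2+(j-U)\pi/n$, $1\le j\le n$. Then the hat has at most $n+3$ pieces, and*

$$\mathbf E\left\{\frac{\int\chi}Z\right\}\le1+\frac{\pi^2}{6n^2}.$$

*In particular, some value of $U$ gives a hat that meets this bound.*

The proof rests on one inequality. Let $\theta(u)=\arccos e^{-u/2}$. For $a>0$, define

$$D_a(v)=\int_a^v(u-a)e^{-u}\,du,\quad0\le v\le\infty.$$

This function decreases to $0$ on $[0,a]$ and increases on $[a,\infty]$.

LEMMA 1. *Let $0<d<\min(D_a(0),D_a(\infty))$, and let $b<a<c$ solve $D_a(b)=D_a(c)=d$. Then*

$$\theta(c)-\theta(b)\ge\sqrt{\frac{2d}{1-e^{-a}}}.$$

PROOF. Put $s=a-b$ and $t=c-a$, and regard $L=\theta(c)-\theta(b)$ as a function of $d$. Then $L(0+)=0$. By the arithmetic-geometric mean inequality,

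$$L'=\frac{e^{b/2}}{2s\sqrt{1-e^{-b}}}+\frac{e^{c/2}}{2t\sqrt{1-e^{-c}}}\ge\left(st\,e^{-(b+c)/2}\sqrt{(1-e^{-b})(1-e^{-c})}\right)^{-1/2}.$$

The equation $D_a(b)=D_a(c)$ says that $a$ is the mean of a standard exponential variable conditioned on $[b,c]$. Its density decreases, so $s\le t$. Jensen's inequality gives $e^{-a}\le(e^{-b}+e^{-c})/2$, and hence

$$\sqrt{(1-e^{-b})(1-e^{-c})}\le1-e^{-a}.$$

Jensen's inequality also gives

$$d=e^{-a}\int_0^sze^z\,dz\ge\frac{s^2}2e^{-a+2s/3},\qquad d=e^{-a}\int_0^tze^{-z}\,dz\ge\frac{t^2}2e^{-a-2t/3}.$$

Taking the geometric mean and using $s\le t$, we get

$$2d\ge st\,e^{-a-(t-s)/3}\ge st\,e^{-(b+c)/2}.$$

Thus $L'\ge(2d(1-e^{-a}))^{-1/2}$, and integration finishes the proof. $\square$

PROOF OF THEOREM 1. We treat the positive half-line, as the other is symmetric. For $u>0$, let $x(u)>0$ solve $\psi(x)=-u$. This function is concave and increasing, so

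$$x(u)=\alpha+\beta u+\int\min(u,a)\,\nu(da)$$

for some $\alpha,\beta\ge0$ and some measure $\nu$ on $(0,\infty)$. Integration over level sets gives

$$\int_0^\infty\varphi=\int_0^\infty x(u)e^{-u}\,du\ge\int(1-e^{-a})\,\nu(da).\tag4$$

The levels of the nonnegative angles cut $[0,\infty]$ into cells. Let $[b,c]$ be a cell, with its tangent at level $\rho$. For $u\in[b,c]$, the set $\{x\ge0:\chi(x)\ge e^{-u}\}$ has length at most $x(\rho)+x'(\rho)(u-\rho)$. By the choice of $\rho$, the last term integrates to zero against $e^{-u}$ over the cell. Therefore

$$\int_0^\infty(\chi-\varphi)\le\sum_{\text{cells}}\int_b^c\big(x(\rho)-x(u)\big)e^{-u}\,du=\int\Delta(a)\,\nu(da).\tag5$$

Here

$$\Delta(a)=\int_b^c\big(\min(\rho,a)-\min(u,a)\big)e^{-u}\,du$$

is computed on a cell containing $a$. The other cells contribute nothing, because $\min(u,a)$ is affine on them.

Bounding $\min(\rho,a)$ by $a$ gives $\Delta(a)\le D_a(b)$, and bounding it by $\rho$ gives $\Delta(a)\le D_a(c)$. By monotonicity, $\Delta(a)\le D_a(v)$ for every endpoint $v$ of every cell, including $0$ and $\infty$.

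Fix $a$, and put $d^*=h^2(1-e^{-a})/2$, with $h=\pi/n$ in case (ii). If $\Delta(a)>d>0$, then $d$ is in the range of Lemma 1, and the interval of angles in that lemma contains no design angle. This interval depends only on $a$ and $d$, and its length is at least $h\sqrt{d/d^*}$.

In case (i), it follows that $\Delta(a)\le d^*$. In case (ii), the shifted grid misses an interval of length $L$ with probability $(1-L/h)_+$. Hence

$$\mathbf E\Delta(a)\le\int_0^{d^*}\left(1-\sqrt{z/d^*}\right)dz=\frac{d^*}3=\frac{\pi^2}{6n^2}(1-e^{-a}).$$

Insert these bounds in (5) and compare with (4). $\square$

No other placement of the pieces gives a better constant.

THEOREM 2. *Let $\varphi(x)=\cos^2x$ for $|x|<\pi/2$, and $\varphi(x)=0$ otherwise. Suppose that $\chi\ge\varphi$, and that $\log\chi$ is affine on each of $N$ intervals that partition $(-\pi/2,\pi/2)$. Then, uniformly over all such $\chi$,*

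$$\frac{\int\chi}Z\ge1+\frac{\pi^2-o(1)}{6N^2}\quad\text{as }N\to\infty.$$

PROOF. Fix $\delta\in(0,1)$. Cut $[-\pi/2+\delta,\pi/2-\delta]$ into $K=K(\delta)$ intervals, on each of which $\min\varphi\ge(1-\delta)\max\varphi$. Adding the break points of $\chi$ produces at most $N+K$ intervals.

On such an interval $I$, the function $g=\log\chi-\psi$ is nonnegative and $g''=2/\varphi$. Taylor's formula at the midpoint gives $\int_Ig\ge|I|^3\min_Ig''/24$. Since $\chi-\varphi\ge\varphi g$,

$$\int(\chi-\varphi)\ge\frac{1-\delta}{12}\sum_I|I|^3\ge\frac{(1-\delta)(\pi-2\delta)^3}{12(N+K)^2}.$$

Divide by $Z=\pi/2$, let $N\to\infty$, and then let $\delta\to0$. $\square$

## Discussion

Theorem 1 does not improve on $e/(e-1)$ for three pieces. It guarantees $1.42$ with five pieces and $1.01$ with sixteen.

The rate $N^{-2}$ is a barrier for the GIG family too. For any fixed $(\lambda,\omega)$, both $\varphi$ and $-\psi''$ in (1) are bounded away from zero on $[-1,1]$. The proof of Theorem 2 then shows that a piecewise exponential hat with rejection constant $1+\varepsilon$ has at least $c(\lambda,\omega)\varepsilon^{-1/2}$ pieces, where $c(\lambda,\omega)>0$. To do better, we change what the loop is used for.

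## A rejection method based on an estimate of the integral

Let $\varphi$ be integrable and log-concave, with maximum $\varphi(0)=1$ and integral $Z>0$. Suppose that we know numbers $Q$ and $\varepsilon\in(0,1/10]$, and can generate a random variable $\hat Z$ such that

$$\mathbf E\hat Z=Z,\qquad|\hat Z-Q|\le\varepsilon Z\quad\text{almost surely}.\tag6$$

The grid below adapts the one in Devroye (2026).

**[Algorithm based on $Q$ and $\hat Z$]**

**[Set-up]**

- Set $M=Q/(1-\varepsilon)$. Cut $[-3M,3M]$ into 24 equal intervals.
- On each interval, let $r$ be the smaller endpoint value of $\varphi$, and let $r+g$ be the larger.
- For $|y|>3M$, let $r(y)=0$ and $g(y)=e^{1-|y|/M}$. Compute $G=\int g$.

**[Generation]**

- Repeat: generate $\hat Z$ and, independently, $U$ uniform on $[0,M]$.
- Until $U\le\hat Z$.
- If $U\le G$, generate $Y$ with density $g/G$ and $W$ uniform on $[0,1]$, and return $Y$ if $Wg(Y)\le\varphi(Y)-r(Y)$.
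- If nothing has been returned, return a variate with density proportional to $r$.

Both $r$ and $g$ have at most 26 constant or exponential pieces. The last two lines thus take $O(1)$ operations and at most one evaluation of $\varphi$.

LEMMA 2. *Under (6), the output has density $\varphi/Z$. The number of iterations is geometric with mean $M/Z\le(1+\varepsilon)/(1-\varepsilon)$.*

PROOF. Taking expectations in (6) gives $|Z-Q|\le\varepsilon Z$, so

$$Z\le M\le\frac{1+\varepsilon}{1-\varepsilon}Z.$$

It follows that $|\hat Z-Q|\le\varepsilon M$, and hence $0.8M\le\hat Z\le M$. Each iteration therefore halts with probability $Z/M$.

By unimodality and the bound $\varphi(y)\le e^{1-|y|/Z}$, we have $0\le\varphi-r\le g$. The steps of $g$ telescope on each side of the origin, so

$$G\le M/2+2e^{-2}M<0.8M.$$

In particular, $\int r\ge Z-G>0$. Also, $U\le G$ forces the loop to halt, so the final $U$ is at most $G$ with probability $G/Z$.

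The first return thus contributes the subdensity $(\varphi-r)/Z$. The remaining probability is $\int r/Z$, so the second return contributes $r/Z$. $\square$

## Application to the GIG distribution

THEOREM 3. *For every integer $n\ge12$, there is an exact GIG generator, valid for all $\lambda\in\mathbf R$ and $\omega>0$, with the following properties.*

*(i) The set-up is deterministic, takes $O(n)$ operations, and leaves $O(1)$ numbers in storage.*

*(ii) Each iteration, and the step after the loop, takes $O(1)$ operations in the worst case.*

*(iii) The expected number of iterations is at most $(2^n+1)/(2^n-1)$.*

For $n=12$, the bound is already below $1.0005$.

PROOF. We establish (6) for the function (1) with $\varepsilon=2^{-n}$, and apply Lemma 2. We will choose a window $[y_-,y_+]$ around the origin with $\psi(y_\pm)\le-n$, and set

$$\hat Z=Q+\xi+\tau_-+\tau_+.\tag7$$

Here $Q$ approximates the integral of $\varphi$ over the window. The random variable $\xi$ is an unbiased estimate of the error, and $\tau_\pm$ are unbiased estimates of the two tail integrals.

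*The tails.* Let $\ell_\pm=-\psi(y_\pm)$, let $E$ be standard exponential, and put

$$\tau_\pm=\frac{|y_\pm|}{\ell_\pm}\,e^E\,\varphi\big(y_\pm(1+E/\ell_\pm)\big).\tag8$$

A change of variables shows that $\mathbf E\tau_\pm$ is the integral of $\varphi$ beyond $y_\pm$. By (3),

$$0\le\tau_\pm\le\frac{|y_\pm|e^{-\ell_\pm}}{\ell_\pm}\le\frac Z{e^n-1}.$$

It now suffices to arrange that

$$|\xi|\le10\sqrt{n+1}\,e^{-n}Z.\tag9$$

Indeed, (9) gives $|\hat Z-Q|\le(10\sqrt{n+1}+3)e^{-n}Z$. The inequality $10\sqrt{n+1}+3\le(e/2)^n$ holds at $n=12$, where the two sides are $39.05\ldots$ and $39.73\ldots$. It persists for larger $n$ by induction.

*The case $R\ge n$.* Let $b=2\sqrt{n/R}\le2$ and $y_\pm=\pm b$. By (2), $-\psi(\pm b)\ge Rb^2/4=n$, and

$$b\le2\sqrt{n(R+1)/R}\;Z\le2\sqrt{n+1}\,Z.\tag{10}$$

We use the midpoint rule with step $h=2b/(3n)$:

$$Q=h\sum_{k=1}^{3n}\varphi\big(-b+(k-\tfrac12)h\big).\tag{11}$$

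Its error has a classical contour representation of Abel–Plana type (see Trefethen and Weideman, 2014), which we derive. Let $\Gamma$ be the polygonal path through $-b$, $-b+ib/4$, $b+ib/4$, $b$. Its length is $5b/2$. Let

$$\kappa(z)=\frac1{1+e^{-2\pi i(z+b)/h}}.$$

The poles of $\kappa$ with $|\operatorname{Re}z|\le b$ are the nodes in (11), each with residue $h/(2\pi i)$. Moreover, $1-\kappa(\bar z)=\overline{\kappa(z)}$. Since $\varphi$ is entire and real on $\mathbf R$, the residue theorem for $\Gamma$ and its mirror image $\bar\Gamma$ gives

$$Q=\int_{\bar\Gamma}\varphi\kappa-\int_\Gamma\varphi\kappa=\int_{-b}^b\varphi-2\operatorname{Re}\int_\Gamma\varphi\kappa.$$

Let $\zeta$ be uniform on $\Gamma$, and let $\sigma\in\{i,1,-i\}$ be the direction of $\Gamma$ at $\zeta$. Then

$$\xi=5b\operatorname{Re}\big(\sigma\varphi(\zeta)\kappa(\zeta)\big)\tag{12}$$

has mean $\int_{-b}^b\varphi-Q$ and costs $O(1)$ operations.

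At a point $y+is$ of $\Gamma$, we have $e^{|y|}\le8$ and $0\le s\le b/4$. So (2) gives

$$|\varphi(y+is)|\le\varphi(y)e^{4Rs^2}\le\varphi(y)e^{4ns/b}.$$

On the vertical sides, $\varphi(y)\le e^{-n}$ and $\kappa=1/(1+e^{3\pi ns/b})$. On the top side, $|\varphi|\le e^n$ and $|\kappa|\le1/(e^{3\pi n/4}-1)\le e^{-2n}$. Thus $|\varphi\kappa|\le e^{-n}$ on all of $\Gamma$, and $|\xi|\le5be^{-n}$. Now (10) yields (9).

*The case $R<n$.* Here $\varphi$ can be nearly flat over an arbitrarily long interval, so we use series in place of nodes. Let

$$y_+=\log(4n/A),\qquad y_-=-\log(4n/B).$$

The function $t+t\log(4n/t)$ increases on $(0,4n)$, and $A<n$. Hence, by (1),

$$-\psi(y_+)\ge4n-A-A\log(4n/A)\ge(3-\log4)n>n.$$

The same argument with $B$ applies at $y_-$.

Write $u=Ae^y$ and $v=Be^{-y}$, so that $\varphi(y)=e^{R+\lambda y}e^{-u}e^{-v}$. On the window, $u,v\le4n$ and $uv<n^2$, so $u+v\le5n$. In terms of the elementary integral $J(s)=\int_{y_-}^{y_+}e^{sy}\,dy$, this gives

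$$Z\ge e^{R-5n}J(\lambda).\tag{13}$$

Let $m=16n$ and $P(t)=\sum_{j<m}(-t)^j/j!$, and define

$$Q=e^R\int_{y_-}^{y_+}e^{\lambda y}P(u)P(v)\,dy.$$

Let $S$ have density $m(1-s)^{m-1}$ on $[0,1]$. As $m$ is even, Taylor's formula with integral remainder reads

$$e^{-t}-P(t)=\frac{t^m}{m!}\,\mathbf Ee^{-tS}.$$

Draw independently, by inversion, two copies $S_1,S_2$ of $S$ and a point $y$ of the window with density $e^{\lambda y}/J(\lambda)$. Put $\alpha=u^me^{-uS_1}/m!$ and $\beta=v^me^{-vS_2}/m!$, and let

$$\xi=e^RJ(\lambda)\big(\alpha e^{-v}+\beta e^{-u}-\alpha\beta\big).\tag{14}$$

Given $y$, the bracket has mean $e^{-u}e^{-v}-P(u)P(v)$. So $\xi$ has the required mean, and it costs $O(1)$ operations once $m!$ is stored. Furthermore,

$$0\le\alpha,\beta\le\frac{(4n)^m}{m!}\le(e/4)^{16n}\le e^{-6n}.$$

With (13), this gives $|\xi|\le2e^{-n}Z$, and (9) holds.

It remains to compute $Q$ in $O(n)$ operations. Let $\mu_k=\int_{y_-}^{y_+}e^{(\lambda-k)y}P(u)\,dy$. Then

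$$Q=e^R\sum_{k<m}\frac{(-B)^k}{k!}\mu_k,\qquad\mu_{m-1}=\sum_{j<m}\frac{(-A)^j}{j!}J(\lambda-m+1+j).\tag{15}$$

The derivative of $P(u)$ with respect to $y$ is $-uP(u)-u^m/(m-1)!$. Integration by parts therefore gives

$$A\mu_{k-1}=(\lambda-k)\mu_k-\frac{A^mJ(\lambda-k+m)}{(m-1)!}-\Big[e^{(\lambda-k)y}P(Ae^y)\Big]_{y_-}^{y_+}.\tag{16}$$

We first compute $(m-1)!$, $P(Ae^{y_\pm})$ and $\mu_{m-1}$ in $O(m)$ operations. Each further $\mu_k$ then costs $O(1)$. $\square$

The complete procedure is as follows.

**[GIG generator, $\lambda\ge0$, $\omega>0$, $n\ge12$]**

**[Set-up]**

- Compute $R$, $A$, $B$.
- If $R\ge n$, set $y_\pm=\pm2\sqrt{n/R}$ and compute $Q$ by (11).
- Otherwise, set $y_+=\log(4n/A)$, $y_-=-\log(4n/B)$ and compute $Q$ by (15) and (16).
- Set $M=Q/(1-2^{-n})$, and build $r$, $g$, $G$ as in the previous section.

**[Generation]**

- Obtain $Y$ from the algorithm of the previous section. In each iteration, form $\hat Z$ from (7) and (8), with $\xi$ given by (12) if $R\ge n$ and by (14) otherwise.
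- Return $(2A/\omega)e^Y$.

## A shorter set-up

THEOREM 4. *Theorem 3 remains true with a set-up of $O(\sqrt n\log^2n)$ operations.*

PROOF. We use the following result of Chudnovsky and Chudnovsky (1988); see also Bostan, Gaudry and Schost (2007). Let $C(k)$ be a square matrix of bounded size whose entries are real polynomials in $k$ of bounded degree. Then $C(m)\cdots C(1)$ can be computed in $O(\sqrt m\log^2m)$ operations. Clearing denominators extends this to rational entries of bounded degree with no poles at $1,\dots,m$. So $m$ steps of a linear recurrence with such coefficients can be taken at that cost.

*The case $R<64n$.* Use the series construction with $64n$ in place of $n$, which only strengthens (6). The numbers $m!$ and $P(Ae^{y_\pm})$ come from recurrences of the stated kind, with the current term and the partial sum as the state.

The same holds for $\mu_{m-1}$ in (15), after writing $J(s)=(e^{sy_+}-e^{sy_-})/s$. At most one step has $s=0$. We locate it by bisection on the index and perform it separately.

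Finally, put $H_{m-1}=\mu_{m-1}$ and $H_{k-1}=\mu_{k-1}-BH_k/k$, so that $Q=e^RH_0$. By (16), the vector

$$\big(\mu_k,\ H_k,\ e^{(\lambda-k)y_+},\ e^{(\lambda-k)y_-}\big)$$

obeys a descending recurrence of the stated kind. Its denominators $k$ and $\lambda-k+m$ are positive for $1\le k<m$.

*The case $R\ge64n$.* Let $b=2\sqrt{n/R}\le1/4$ and $y_\pm=\log(1\pm b)$. Then $|y_\pm|\ge0.8b$, so (2) gives $-\psi(y_\pm)\ge0.64Rb^2/2.2>n$. The integral of $\varphi$ over the window equals $\int_{-b}^bF$, where

$$F(w)=\frac{\varphi(\log(1+w))}{1+w}=\sum_{k\ge0}c_kw^k,\quad|w|<1.$$

At $y=\log(1+w)$, the two brackets in (1) are $\sum_{k\ge2}(-w)^k/k$ and $\sum_{k\ge2}(1-1/k)(-w)^k$. Each has modulus at most $2|w|^2$ when $|w|\le1/2$. Hence $|F|\le2e^{32n}$ on the circle $|w|=2b$.

Let $m=50n$ and $Q=\int_{-b}^b\sum_{k<m}c_kw^k\,dw$. Take $W$ uniform on $[-b,b]$ and, independently, $\zeta$ uniform on that circle. By Cauchy's formula for the Taylor remainder,

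$$\xi=2b\operatorname{Re}\frac{F(\zeta)(W/\zeta)^m}{1-W/\zeta}$$

has mean $\int_{-b}^bF-Q$. It costs $O(1)$ operations, and

$$|\xi|\le8be^{32n}2^{-50n}\le5be^{-n}.$$

Since (10) still holds, (9) follows.

To compute $Q$, note that $(1+w)^2F'=-(1+(R+1)w+Aw^2)F$. Comparing coefficients,

$$(k+1)c_{k+1}=-(2k+1)c_k-(k+R)c_{k-1}-Ac_{k-2},\qquad c_0=1,\quad c_{-1}=c_{-2}=0.$$

Now $Q$ is the difference of the two sums $\sum_{k<m}c_k(\pm b)^{k+1}/(k+1)$. Each comes from a recurrence of the stated kind, whose state consists of $(\pm b)^{k+1}(c_k,c_{k-1},c_{k-2})$ and the partial sum. $\square$

Theorem 4 helps even when only one variate is wanted. A second iteration is needed with probability at most $2^{1-n}$. Given a sufficiently large budget of $t$ operations, choose $n$ to be a small multiple of $t^2/\log^4t$. The total cost, set-up included, then exceeds $t$ with probability at most

$$\exp\left(-ct^2/\log^4t\right)$$

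for all $(\lambda,\omega)$, where $c>0$ is absolute. For rejection from a fixed hat, this probability decays only geometrically in $t$.

These results count exact operations on real numbers. The series in (15) alternate and would need extra precision in floating point, and we make no claim about measured running times. Nor do we claim that the set-up cost in Theorem 4 is optimal.
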